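\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Tx}{\theta}
\newcommand{\Dx}{\partial}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bKb}{\overline{\mathbb{K}}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\bigOsoft}{\tilde{\mathcal{O}}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\bR}{\underline{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dg}{\trianglelefteq}
\newcommand{\OMul}[3]{\langle #1,#2\rangle_{#3}}
\newcommand{\MMul}[3]{\langle #1,#2,#3\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{On the Number of Matrix Products\\ in a Product of Ordinary Differential Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In characteristic zero, two linear differential operators of bidegree $(n,n)$ are known to be multipliable with eight $n\times n$ matrix products and a softly quadratic number of other operations. We prove that this constant cannot drop below four unless the exponent $\omega$ of matrix multiplication is~2: for fixed $\delta>0$, an algebraic algorithm whose black boxes return at most $(4-\delta)n^2$ field elements needs $\Omega(n^\omega)$ further operations. More generally, we find, up to a factor $n^{o(1)}$, the least border rank of any given number of independent linear forms in the coefficients of the product.

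Conversely, seven matrix products suffice for operators in the Euler derivation. If approximate schemes (degenerations) are allowed, five suffice for both usual derivations, and so does a single product of size $2n+2$, which matches the threshold $4n^2$. In characteristic $n+1$, four products suffice exactly for operators in $d/dX$.
\end{abstract}

\section{Introduction}

For polynomials in $\bK[X]$ over an infinite field $\bK$, one knows exactly how many pointwise multiplications an evaluation-interpolation scheme needs. In degree $n$, the number $2n+1$ is sufficient by Lagrange interpolation. It is necessary because the coefficients of the product are linearly independent.

For linear differential operators, pointwise multiplications give way to matrix products. Van der Hoeven~\cite{vdH} showed that, in characteristic zero, operators of bidegree $(n,n)$ can be multiplied using a constant number $\kappa$ of $n\times n$ matrix products and $\bigOsoft(n^2)$ other operations. Bostan, Chyzak and Le Roux~\cite{BCL} proved a converse reduction, lowered $\kappa$ to~8, and suggested that the shapes of the matrices should allow further savings. Later work has addressed orders of growth. Benoit, Bostan and van der Hoeven~\cite{BBH} treated unbalanced bidegrees, and Chen and Ye~\cite{CY} gave lower bounds for skew polynomials over Galois algebras. To our knowledge, the value 8 has not been improved, and no nontrivial lower bound on $\kappa$ is known.

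The argument used for polynomials does not give one. The product has about $4n^2$ coefficients and a matrix product returns only $n^2$ entries, but the $\bigOsoft(n^2)$ other operations might supply all the rest. This is what happens in $\bK[X,Y]$, where the product has just as many coefficients and needs no matrix product at all. The converse reduction of~\cite{BCL} does not help either, since it locates only one hard part of the output, and that part fits in a single matrix product.

We show in \S\ref{sec:lower} that \emph{every} large part of the output is hard. In characteristic zero, any $\delta n^2$ independent linear combinations of the coefficients of the product cost $\Omega(n^\omega)$ operations. Hence $\kappa\geq4$ unless $\omega=2$, even for algorithms that divide, or that feed the result of one matrix product into another (Theorem~\ref{th:four}). We also determine how fast the remaining work decreases as the number of entries returned approaches $(2n+1)^2$ (Theorem~\ref{th:tradeoff}). In \S\ref{sec:upper} we give constructions that improve on the constant~8, and others that meet the lower bound for larger blocks. In \S\ref{sec:charp} we reach the constant~4 by an exact algorithm, for operators in $d/dX$ in characteristic $n+1$.

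\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
Size of the square blocks, up to $+\,\bigO(1)$ & $n$ & $4n/3$ & $3n/2$ & $2n$\\
\hline
Exact, $\Tx$ and $\Dx$ \cite{BCL} & 8 & & & \\
Exact, $\Tx$ (Theorem~\ref{th:seven}) & 7 & & & \\
Approximate, $\Tx$ and $\Dx$ (Theorem~\ref{th:approx}) & 5 & 3 & 2 & 1\\
\hline
Lower bound, $\Tx$ and $\Dx$ (Theorem~\ref{th:four}) & 4 & 3 & 2 & 1
\end{tabular}
\caption{\label{table}Number of matrix products in bidegree $(n,n)$, in characteristic zero. The last row holds for large $n$, for exact and approximate schemes with $o(n^\omega)$ other nonscalar operations.}
\end{table}

Table~\ref{table} summarizes the counts. A gap remains in its first column, and we do not improve the exact constant 8 for $\Dx$ in characteristic zero.

\paragraph{Operators and their matrices.}
The algebras $\bK[X]\langle\Dx\rangle$ and $\bK[X]\langle\Tx\rangle$ are defined by $\Dx X=X\Dx+1$ and $\Tx X=X(\Tx+1)$. They act on $\bK[X]$ by $\Dx=d/dX$ and $\Tx=X\,d/dX$. For $D\in\{\Dx,\Tx\}$, let $W^D_{d,r}$ be the span of the monomials $X^iD^j$ with $i\leq d$ and $j\leq r$. As in~\cite{BCL}, we write $\OMul drD$ for the multiplication
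\[
W^D_{d,r}\times W^D_{d,r}\to W^D_{2d,2r},\qquad (B,A)\mapsto C=BA,
\]
and $\MMul abc$ for the product of an $a\times b$ by a $b\times c$ matrix. The product of two lower-triangular $h\times h$ matrices is written $T_h$. Reversing the indices identifies it with the upper-triangular product. Throughout, $n\geq1$ and $N=2n+1$.

An operator $A=\sum_{\ell=0}^nX^\ell\tilde A_\ell(\Tx)$ in $W^\Tx_{n,n}$ acts on the basis $(X^k)_{k\geq0}$ by the infinite matrix $M^A$ with entries
\begin{equation}\label{eq:band}
M^A_{k+\ell,k}=\tilde A_\ell(k)\quad(0\leq\ell\leq n),\qquad\text{and $0$ elsewhere.}
\end{equation}
One has $M^{BA}=M^BM^A$. In characteristic zero, $C=BA$ is recovered by interpolation from any $N$ entries on each of the diagonals $\ell=0,\dots,2n$ of $M^C$. This is the principle of~\cite{vdH}.

\paragraph{Complexity measures.}
A \emph{program} is a straight-line program over $\bK$, computing rational functions of its inputs. It may use linear combinations and constants, \emph{nonscalar operations} (multiplication or division of two earlier results), and \emph{black-box outputs}. A black-box output is the value of an arbitrary polynomial over $\bK$ at earlier results. Thus a call to $\MMul abc$ counts as $ac$ black-box outputs, whatever its arguments are, and nothing inside the call is charged. Over an infinite field, an algorithm with equality tests yields a program by following its generic branch. We write ``ops'' for arithmetic operations of all kinds, and $\sM(n)\in\bigOsoft(n)$ for the cost of polynomial multiplication in degree~$n$.

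Bilinear maps are compared over the algebraic closure $\bKb$. We write $f\leq g$ if $f$ is a \emph{restriction} of $g$, that is, $f=\gamma\circ g\circ(\alpha\times\beta)$ for linear maps $\alpha,\beta,\gamma$. We write $f\dg g$ if $f$ is a \emph{degeneration} of $g$, that is, if it lies in the Zariski closure of the set of restrictions of $g$. This holds in particular if $f=f_0$ for a family $f_\eps$, polynomial in $\eps$, with $f_\eps\leq g$ for $\eps\neq0$. Both relations are transitive and compatible with direct sums. The direct sum of $t$ copies of $g$ is written $t\cdot g$. The \emph{border rank} $\bR(f)$ is the least $L$ with $f\dg L\cdot\MMul111$. This agrees with the definition by approximate algorithms~\cite[Ch.~20]{BCS}.

An \emph{approximate scheme} for $f$, with $q$ black-box outputs and $L$ nonscalar operations, is a degeneration
\[
f\dg g\oplus L\cdot\MMul111,
\]
where $g$ is a bilinear map whose target has dimension $q$.

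Finally, $\omega\in[2,3]$ is the exponent of matrix multiplication, defined as an infimum. It depends only on the characteristic~\cite[Cor.~15.18]{BCS}. The recent bound $\omega\leq9/4$ \cite{OpenAI,Li} plays no role in the proofs.

\paragraph{Useful results.}
We rely on the following classical facts. See \cite[Lemma~1]{BCL} and \cite[Ch.~10]{GG} for~(a), \cite[Ch.~15]{BCS} for~(b), and \cite[Th.~10.4]{Borel} for~(d). Part~(c) is a case of Sch\"onhage's asymptotic sum inequality~\cite{Sch}.

\begin{lemma}\label{lem:tools}
\emph{(a)} In degree $\bigO(n)$, Taylor shift, and evaluation or interpolation at $\bigO(n)$ distinct points, cost $\bigO(\sM(n)\log n)$ ops.

\emph{(b)} For every $\eta>0$, $\bR(\MMul mmm)\in\bigO(m^{\omega+\eta})$. For every bilinear map $f$, $\bR(f)$ is at least the dimension of the span of the values of $f$.

\emph{(c)} For all $t,m\geq1$, $\bR(t\cdot\MMul mmm)\geq t\,m^\omega$.

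\emph{(d)} A connected solvable algebraic group acting on a nonempty projective variety over $\bKb$ has a fixed point.
\end{lemma}

\section{Removing the black boxes}\label{sec:residual}

In this section the characteristic is arbitrary. Let $f:U\times U'\to Z$ be bilinear over $\bKb$. For a subspace $V\subseteq Z$, let $f/V$ be $f$ followed by the projection onto $Z/V$. Define the \emph{residual rank}
\[
\rho_q(f)=\min\{\,\bR(f/V)\;:\;\dim V\leq q\,\}.
\]
Enlarging $V$ cannot increase $\bR(f/V)$. So, for $q\leq\dim Z$, the residual rank is the least border rank of a family of $\dim Z-q$ independent linear forms in the output of $f$.

The first part of the next lemma is a variant of \cite[Lemma~2.2]{LM}.

\begin{lemma}\label{lem:closed}
\emph{(a)} Fix $U,U',Z$, $q\leq\dim Z$ and $L$. The pairs $(f,V)$ with $V$ in the Grassmannian $\operatorname{Gr}(q,Z)$ and $\bR(f/V)\leq L$ form a closed set.

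\emph{(b)} If $f\dg g$, then $\rho_q(f)\leq\rho_q(g)$ for all $q$.
\end{lemma}

\begin{proof}
(a) The Grassmannian is covered by open sets, each consisting of the complements $V$ of a fixed subspace $S$. On such a set, the projection $\pi_V:Z\to S$ along $V$ is a regular function of $V$. The condition says that $\pi_V\circ f$ lies in the closed set of maps of border rank at most $L$.

(b) We may assume $q\leq\dim Z$. Let $L=\rho_q(g)$ be attained at $V$. Every restriction $\gamma\circ g\circ(\alpha\times\beta)$ has residual rank at most $L$, as witnessed by $\gamma(V)$. The maps with residual rank at most $L$ form the projection of the set in~(a). This projection is closed because the Grassmannian is projective, so it contains $f$.
\end{proof}

The link with programs adapts Strassen's elimination of divisions~\cite{Str73}.

\begin{lemma}\label{lem:programs}
If $f$ has a program, or an approximate scheme, with at most $q$ black-box outputs and $L$ nonscalar operations, then $\rho_q(f)\leq2L$.
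\end{lemma}

\begin{proof}
For an approximate scheme, taking the quotient by the target of $g$ shows that $\rho_q(g\oplus L\cdot\MMul111)\leq L$. Lemma~\ref{lem:closed}(b) then applies.

For a program, choose a point $(u_0,u_0')$ over $\bKb$ at which all intermediate results are defined and no divisor vanishes. Expand each result $g$ at $(u_0+u,u_0'+u')$ as a power series. Let $g_{ij}$ be its part of degree $i$ in $u$ and $j$ in $u'$. Then
\begin{equation}\label{eq:mixed}
(gh)_{11}=g_{00}h_{11}+h_{00}g_{11}+g_{10}h_{01}+h_{10}g_{01}.
\end{equation}
For a quotient $g=e/h$, we apply~\eqref{eq:mixed} to $e=gh$ and solve for $g_{11}$, which is possible since $h_{00}\neq0$.

By induction, all the forms $g_{11}$ lie in the span of $2L$ products $\alpha_t(u)\beta_t(u')$ of linear forms, two for each nonscalar operation, and of $q$ bilinear forms $o_t$, one for each black-box output. The part of bidegree $(1,1)$ of $f(u_0+u,u_0'+u')$ is $f(u,u')$. Hence
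\[
f(u,u')=\sum_{t=1}^{2L}\alpha_t(u)\beta_t(u')\,w_t+\sum_{t=1}^qo_t(u,u')\,z_t
\]
for some vectors $w_t,z_t\in Z$. Take for $V$ the span of the $z_t$.
\end{proof}

\section{Every large part of the product is hard}\label{sec:lower}

We have to bound $\bR(\OMul nnD/V)$ from below for a subspace $V$ of which only the dimension is known. We first reduce to $D=\Dx$. We then move $V$ away from the leading coefficients, and show that these coefficients contain a complete product of smaller operators. In \S\S\ref{ssec:limit}--\ref{ssec:blocks}, we work over $\bKb$ and the characteristic is arbitrary.

\subsection{Product in $\bK[X]\langle\Dx\rangle$ is a limit of products in $\bK[X]\langle\Tx\rangle$}\label{ssec:limit}

The conversions between $\Dx$ and $\Tx$ in \cite[\S3.3]{BCL} double the degree, which would spoil the constants. A degeneration preserves the bidegree.

\begin{lemma}\label{lem:limit}
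$\OMul nn\Dx\dg\OMul nn\Tx$.
\end{lemma}

\begin{proof}
For $\eps\neq0$, put $x=(X-1)/\eps$ and $y=\eps\Tx$. For every $k$, the monomials $x^iy^j$ with $i,j\leq k$ form a basis of $W^\Tx_{k,k}$. For any polynomial $g$,
\[
y\,g(x)=g(x)\,y+(1+\eps x)\,g'(x).
\]
So the structure constants of $\OMul nn\Tx$ in these bases are polynomials in $\eps$. At $\eps=0$ they are those of $\OMul nn\Dx$.
\end{proof}

\subsection{Leading coefficients contain a smaller product}

From now until the end of \S\ref{ssec:blocks}, $W_{d,r}$ means $W^\Dx_{d,r}$. For $0\leq d,r\leq n$, define the \emph{corner}
\[
Q_{d,r}=\{\,(i,j)\;:\;2n-2d\leq i\leq2n,\ \ 2n-2r\leq j\leq2n\,\}.
\]
Let $\pi_{d,r}$ extract from an element of $W_{2n,2n}$ its coefficients on the $X^i\Dx^j$ with $(i,j)\in Q_{d,r}$.

\begin{lemma}\label{lem:corner}
If $\pi_{d,r}(V)=0$, then $\OMul dr\Dx\leq\OMul nn\Dx/V$.
\end{lemma}

\begin{proof}
Let $P=X^{n-d}\Dx^{n-r}$. By Leibniz's rule, $P\,X^i\Dx^j\,P$ equals $X^{i+2n-2d}\Dx^{j+2n-2r}$ plus terms in which both exponents are smaller. So the linear map $\Lambda:C\mapsto\pi_{d,r}(PCP)$ on $W_{2d,2r}$ has a square unitriangular matrix, and is invertible. For $A,B\in W_{d,r}$, the operators $PB$ and $AP$ lie in $W_{n,n}$, and
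\[
BA=\Lambda^{-1}\pi_{d,r}\bigl((PB)(AP)\bigr).
\]
Since $\pi_{d,r}$ factors through $W_{2n,2n}/V$, this is the required restriction.
\end{proof}

\subsection{Moving the subspace away from the leading coefficients}

An arbitrary $V$ need not be killed by any $\pi_{d,r}$. We use symmetries to replace it by a better one. This idea comes from the border substitution method of Landsberg and Micha{\l}ek~\cite{LM}, who use Borel subgroups of the symmetry group of matrix multiplication to reduce to Young diagrams. Here a group of dimension~3 turns out to be enough.

\begin{proposition}\label{prop:E}
Let $0\leq q\leq N^2$. There is a set $E\subseteq\{0,\dots,2n\}^2$ with $q$ elements such that:
\begin{enumerate}
\item[\emph{(E1)}] if $(i,j)\in E$ and $\binom iu\binom jv\neq0$ in $\bK$, then $(i-u,j-v)\in E$;
\item[\emph{(E2)}] if $E\cap Q_{d,r}=\emptyset$, then $\rho_q(\OMul nn\Dx)\geq\bR(\OMul dr\Dx)$.
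\end{enumerate}
\end{proposition}

\begin{proof}
Let $Y$ be the set of $V\in\operatorname{Gr}(q,W_{2n,2n})$ with $\bR(\OMul nn\Dx/V)\leq\rho_q(\OMul nn\Dx)$. It is nonempty, and it is closed by Lemma~\ref{lem:closed}(a). The substitutions
\[
X\mapsto tX+a,\qquad\Dx\mapsto t^{-1}\Dx+b\qquad(t\neq0)
\]
form a connected solvable group $G$ of algebra automorphisms, and they preserve each $W_{d,r}$. For $g\in G$, the maps $\OMul nn\Dx/V$ and $\OMul nn\Dx/gV$ are therefore isomorphic. So $G$ acts on $Y$. By Lemma~\ref{lem:tools}(d), some $V\in Y$ is stable under $G$.

Give $X^i\Dx^j$ the weight $i-j$. Stability under the scalings implies that $V$ is the direct sum of its homogeneous parts. A nonzero homogeneous operator has the form
\[
P=\sum_{k\geq0}p_k\,X^{i-k}\Dx^{j-k},\qquad p_0\neq0,
\]
and we call $(i,j)$ its \emph{leading exponent}. Let $E$ be the set of leading exponents of the nonzero homogeneous elements of $V$. Taking an echelon basis in each weight shows that $|E|=\dim V=q$.

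Let $P\in V$ be as above. Then $P(X+a,\Dx+b)$ lies in $V$ for all $a,b\in\bKb$. Hence so does its coefficient of $a^ub^v$, which is
\[
\sum_{k\geq0}p_k\binom{i-k}u\binom{j-k}vX^{i-k-u}\Dx^{j-k-v}.
\]
This operator is homogeneous, and its leading exponent is $(i-u,j-v)$ when $\binom iu\binom jv\neq0$. This proves~(E1).

If a homogeneous element of $V$ has a monomial with exponent in $Q_{d,r}$, then its leading exponent is in $Q_{d,r}$ too. Thus $E\cap Q_{d,r}=\emptyset$ implies $\pi_{d,r}(V)=0$, and (E2) follows from Lemma~\ref{lem:corner}.
\end{proof}

\subsection{Matrix products inside a product of operators}\label{ssec:blocks}

We need an explicit, unbalanced form of the reduction in \cite[\S3.2]{BCL}. It uses the evaluation at exponential polynomials of~\cite{BBH}. A similar extraction of independent blocks is made in~\cite{CY}.

\begin{lemma}\label{lem:blocks}
Let $t,m\geq1$ with $(m-1)!\neq0$ in $\bK$. If $d\geq2m-2$ and $r\geq tm-1$, then
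\[
\bR(\OMul dr\Dx)=\bR(\OMul rd\Dx)\geq t\,m^\omega.
\]
\end{lemma}

\begin{proof}
The automorphism $X\mapsto\Dx$, $\Dx\mapsto-X$ exchanges the two components of the bidegree, which gives the equality.

Let $M$ be an endomorphism of the space $F$ of polynomials of degree less than $m$. Define $e_0,\dots,e_{m-1}$ successively by
\[
j!\,e_j=M(X^j)-\sum_{i<j}e_i\,\frac{d^iX^j}{dX^i}.
\]
By induction, $\deg e_j\leq m-1+j$. So $P_M=\sum_{j<m}e_j\Dx^j$ lies in $W_{2m-2,m-1}$. It depends linearly on $M$, and it acts on $F$ as $M$.

Fix distinct $b_1,\dots,b_t\in\bKb$, and let $M_1,\dots,M_t$ be endomorphisms of $F$. Apply the Chinese remainder theorem in $\bKb[\Dx]$ to the coefficient of each power of $X$. It gives $A\in W_{2m-2,tm-1}$, linear in $(M_1,\dots,M_t)$, such that $A(X,\Dx+b_k)$ and $P_{M_k}$ have the same terms of order less than $m$, for each $k$. As $\Dx^m$ kills $F$, the operator $A(X,\Dx+b_k)$ acts on $F$ as $M_k$.

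Build $B$ in the same way from $M'_1,\dots,M'_t$. Then $(BA)(X,\Dx+b_k)$ acts on $F$ as $M'_kM_k$. Hence $t\cdot\MMul mmm\leq\OMul dr\Dx$, and Lemma~\ref{lem:tools}(c) concludes.
\end{proof}

\subsection{The threshold $4n^2$}

In characteristic zero, (E1) says that $E$ is closed under decreasing either coordinate. This gives the main lower bound.

\begin{theorem}\label{th:four}
Let $\bK$ have characteristic zero, let $D\in\{\Dx,\Tx\}$, and let $0\leq q\leq4n^2$. Every program, and every approximate scheme, for $\OMul nnD$ with at most $q$ black-box outputs has at least
\[
\frac12\left(\frac{2n-\sqrt q}{4}\right)^{\omega}
\]
nonscalar operations. In particular, three calls to $\MMul nnn$ leave at least $\frac12(n/15)^\omega$ such operations.
\end{theorem}

\begin{proof}
Put $m=\lfloor(2n-\sqrt q)/4\rfloor+1$ and $d=2m-2$. Then $2n-2d\geq\sqrt q$, and in particular $d\leq n$. Let $E$ be given by Proposition~\ref{prop:E}. If some $(i,j)$ belonged to $E\cap Q_{d,d}$, then (E1) would give
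\[
q=|E|\geq(i+1)(j+1)\geq(2n-2d+1)^2>q.
\]
So (E2) applies to $Q_{d,d}$. With Lemmas~\ref{lem:closed}(b), \ref{lem:limit} and~\ref{lem:blocks}, we obtain
\[
\rho_q(\OMul nn\Tx)\geq\rho_q(\OMul nn\Dx)\geq\bR(\OMul dd\Dx)\geq m^\omega.
\]
Lemma~\ref{lem:programs} gives the first claim. The second follows from $(2-\sqrt3)/4>1/15$.
\end{proof}

Thus, for fixed $\delta>0$, a reduction with $(4-\delta)n^2$ black-box outputs and $n^{2+o(1)}$ other operations would prove $\omega=2$. Algorithm \textsf{MulWeyl} of~\cite{BCL} makes one call to $\MMul N{3n+1}N$, and all its other operations are linear. It is therefore asymptotically optimal in the number of entries that it requests.

\subsection{The cost of the last coefficients}

The bound above is not sharp when $q$ is very close to $N^2$. Using all the corners that avoid $E$ gives the right order for every $q$.

\begin{theorem}\label{th:tradeoff}
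Let $\bK$ have characteristic zero. There is a constant $c>0$, and for each $\eta>0$ a constant $c_\eta$, with the following property. For all $n\geq1$ and $1\leq s\leq N^2$, setting $q=N^2-s$ and $\sigma=\max(1,s/N)$,
\[
c\,s\,\sigma^{\omega-2}\ \leq\ \rho_q(\OMul nn\Dx)\ \leq\ \rho_q(\OMul nn\Tx)\ \leq\ c_\eta\,s\,\sigma^{\omega-2+\eta}.
\]
\end{theorem}

\begin{proof}
The middle inequality follows from Lemmas~\ref{lem:closed}(b) and~\ref{lem:limit}.

\emph{Lower bound.} Write $\rho=\rho_q(\OMul nn\Dx)$. Each monomial of $W^\Dx_{2n,2n}$ is the leading term of a product of two monomials of $W^\Dx_{n,n}$. So the products span $W^\Dx_{2n,2n}$, and $\rho\geq s$ by Lemma~\ref{lem:tools}(b). This settles the cases $\omega=2$ and $s<4N$, with $c=1/4$. Assume now that $\omega>2$ and $s\geq4N$.

Let $E$ be given by Proposition~\ref{prop:E}, and let
\[
H=\{\,(u,v)\in\{1,\dots,N\}^2\;:\;(N-u,N-v)\notin E\,\},\qquad|H|=s.
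\]
Take $(u,v)\in H$, and put $d=\lfloor(u-1)/2\rfloor$ and $r=\lfloor(v-1)/2\rfloor$. By~(E1), the corner $Q_{d,r}$ avoids $E$.

Suppose that $u\leq v$. Put $m=\lceil u/4\rceil$ and $t=\lfloor(r+1)/m\rfloor$. Then $2m-2\leq d$ and $m\leq r+1=\lceil v/2\rceil$, so that $t\geq1$ and $tm\geq(r+1)/2\geq v/4$. By (E2) and Lemma~\ref{lem:blocks},
\[
\rho\geq t\,m^\omega\geq\frac v4\Bigl(\frac u4\Bigr)^{\omega-1}\geq\frac{v\,u^{\omega-1}}{64}.
\]
The case $v\leq u$ is symmetric. Hence $\max(u,v)\leq64\rho\,\min(u,v)^{1-\omega}$ on $H$.

Let $u_0=\lfloor s/(4N)\rfloor$, so that $u_0\geq\max(1,\sigma/8)$. At most $2Nu_0\leq s/2$ elements of $H$ have $\min(u,v)\leq u_0$. Counting the others gives
\[
\frac s2\leq2\sum_{u>u_0}64\rho\,u^{1-\omega}\leq\frac{128\,\rho\,u_0^{2-\omega}}{\omega-2}.
\]
Since $8^{\omega-2}\leq8$, the lower bound holds with $c=(\omega-2)/2048$.

\emph{Upper bound.} The $N^2$ linear forms $C\mapsto M^C_{k+\ell,k}$, for $0\leq k,\ell<N$, are independent on $W^\Tx_{2n,2n}$. It suffices to compute $s$ of them. If $s\leq N$, we use $M^C_{k,k}=M^B_{k,k}M^A_{k,k}$, which takes $s$ multiplications.

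Otherwise let $m=\lceil s/N\rceil\leq\min(N,2\sigma)$, and consider the $mN\geq s$ forms with $\ell<m$. Each is an entry of a diagonal block of $M^C$ indexed by an interval $[tm,tm+2m)$, with $0\leq t<\lceil N/m\rceil$. As $M^A$ and $M^B$ are lower triangular, such a block is the product of their corresponding blocks. By Lemma~\ref{lem:tools}(b), the total border rank is $\bigO\bigl((N/m)\,m^{\omega+\eta}\bigr)=\bigO(s\,\sigma^{\omega-2+\eta})$.
\end{proof}

With Lemma~\ref{lem:programs}, this shows that a program without black boxes needs $\Omega(n^\omega)$ operations to compute any $\delta n^2$ independent linear forms in the product, for fixed $\delta>0$. This covers short products, middle products, and truncations in any basis.

\section{Better constants}\label{sec:upper}

In this section $\bK$ has characteristic zero, and $A,B\in W^\Tx_{n,n}$. The approximate schemes carry over to $\Dx$ by Lemma~\ref{lem:limit}.

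\subsection{Seven products in $\bK[X]\langle\Tx\rangle$}

Cut $M^A$ into square blocks of size $n+1$, indexed from~0. By~\eqref{eq:band}, block $(t,t)$ is a lower-triangular matrix $L_t$, block $(t+1,t)$ is a \emph{strictly} upper-triangular matrix $U_t$, and all other blocks vanish. Let $L'_t$ and $U'_t$ be the corresponding blocks of $M^B$. The possibly nonzero blocks of $M^C$ are
\begin{equation}\label{eq:blocks}
C_{t,t}=L'_tL_t,\qquad C_{t+1,t}=U'_tL_t+L'_{t+1}U_t,\qquad C_{t+2,t}=U'_{t+1}U_t.
\end{equation}
Those with $t\in\{0,1\}$ contain $2n+2$ entries of each diagonal $\ell=0,\dots,2n$, so they determine $C$. They involve eight block products.

One product can be saved as in Karatsuba's method. We have
\begin{equation}\label{eq:seven}
(L'_1+U'_1)(L_1+U_0)-L'_1U_0-U'_1L_1=C_{1,1}+C_{2,0}.
\end{equation}
The two subtracted products are needed anyway, for $C_{1,0}$ and $C_{2,1}$. Moreover $C_{1,1}$ is lower triangular and $C_{2,0}$ is strictly upper triangular, so both can be read from their sum. The resulting algorithm is in Fig.~\ref{fig:seven}.

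\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.88\textwidth}
\begin{center}\textsf{Mul7}$_\Tx(B,A)$\end{center}
\textbf{Input:} $A,B\in W^\Tx_{n,n}$.\qquad\textbf{Output:} $C=BA$.
\begin{enumerate}\itemsep0pt
\item By multipoint evaluation, build $L_t,U_t$ for $t\leq1$ and $L'_t,U'_t$ for $t\leq2$.
\item Compute $L'_0L_0$, $U'_0L_0$, $L'_1U_0$, $U'_1L_1$, $L'_2U_1$, $U'_2U_1$ and $(L'_1+U'_1)(L_1+U_0)$.
\item Obtain $C_{1,1}$ and $C_{2,0}$ from~\eqref{eq:seven}, and $C_{0,0},C_{1,0},C_{2,1},C_{3,1}$ from~\eqref{eq:blocks}.
\item Interpolate $C$ along the diagonals of $M^C$.
\end{enumerate}
\end{minipage}}
\caption{\label{fig:seven}Multiplication in $\Tx$ with seven matrix products.}
\end{figure}

\begin{theorem}\label{th:seven}
In characteristic zero, $\OMul nn\Tx$ can be computed exactly with seven $n\times n$ matrix products and $\bigO(n\,\sM(n)\log n)$ other ops.
\end{theorem}

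\begin{proof}
Correctness was shown above. Steps 1 and~4 cost $\bigO(n\,\sM(n)\log n)$ ops by Lemma~\ref{lem:tools}(a), and Step~3 costs $\bigO(n^2)$. Each product in Step~2 has size $n+1$, so it reduces to one product of size $n$ and $\bigO(n^2)$ ops.
\end{proof}

\subsection{Evaluation at both edges of the band}

A diagonal block of $M^C$ contains many entries of the first diagonals and few of the last. A block placed along the opposite edge of the band does the reverse. Together they contain the same number of entries of every diagonal, provided they are large enough.

\begin{proposition}\label{prop:triangles}
Let $k\geq1$ and $h=n+\lceil(n+1)/k\rceil$. In characteristic zero, $\OMul nn\Tx\leq2k\cdot T_h$. For fixed $k$, the linear maps involved cost $\bigO(n\,\sM(n)\log n)$ ops.
\end{proposition}

\begin{proof}
Let $I$ be an interval of $h$ nonnegative integers. Write $M[I',I'']$ for the submatrix of $M$ with rows $I'$ and columns $I''$. A nonzero term $M^B_{i,j}M^A_{j,l}$ satisfies both
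\[
l\leq j\leq i\qquad\text{and}\qquad i-2n\leq j-n\leq l.
\]
The first chain shows that
\[
M^C[I,I]=M^B[I,I]\;M^A[I,I],
\]
with lower-triangular factors. This block contains $\max(0,h-\ell)$ entries of diagonal $\ell$ of $M^C$. The second chain shows that
\[
M^C[I+2n,I]=M^B[I+2n,I+n]\;M^A[I+n,I],
\]
with upper-triangular factors. This block contains $\max(0,h-2n+\ell)$ entries of diagonal $\ell$, for $0\leq\ell\leq2n$.

Choose $2k$ disjoint intervals $I$, and use $k$ of them for each kind of block. We obtain at least $k(2h-2n)\geq2n+2$ distinct entries on each diagonal $\ell=0,\dots,2n$, and these determine $C$. The cost follows from Lemma~\ref{lem:tools}(a).
\end{proof}

For $k=1$, this is an exact algorithm with two triangular products of size $2n+1$. They return $4n^2+\bigO(n)$ entries in all, which is the threshold of Theorem~\ref{th:four}.

\subsection{Approximate schemes}

Two triangular products fit into one square product. The proof is a monomial degeneration in the sense of Strassen~\cite{Str87}.

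\begin{lemma}\label{lem:pack}
$2\cdot T_h\dg\MMul{h+1}h{h+1}$.
\end{lemma}

\begin{proof}
Write the factors as $(P_{i,j})$ and $(R_{j,l})$, with $i,l\in\{0,\dots,h\}$ and $j\in\{\frac12,\frac32,\dots,h-\frac12\}$. Multiply $P_{i,j}$ by $\eps^{2|i-j|}$ and $R_{j,l}$ by $\eps^{2|j-l|}$. Divide entry $(i,l)$ of the product by $\eps^{2|i-l|}$. That entry becomes
\[
\sum_j\eps^{2(|i-j|+|j-l|-|i-l|)}P_{i,j}R_{j,l}.
\]
The exponents are nonnegative integers. They vanish exactly when $i>j>l$ or $i<j<l$. These two families of terms use disjoint inputs and disjoint outputs. The first is a lower-triangular product in the indices $(i-1,j-\frac12,l)$. The second is an upper-triangular product in the indices $(i,j-\frac12,l-1)$. Both have size $h$.
\end{proof}

\begin{theorem}\label{th:approx}
Let $\bK$ have characteristic zero and let $D\in\{\Dx,\Tx\}$. Then:
\begin{enumerate}
\item[\emph{(a)}] $\OMul nnD\dg k\cdot\MMul eee$ for every $k\geq1$, where $e=n+1+\lceil(n+1)/k\rceil$;
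\item[\emph{(b)}] $\OMul nnD\dg5\cdot\MMul{n+2}{n+2}{n+2}$.
\end{enumerate}
For $k=1,2,3$ and large $n$, no approximate scheme with $o(n^\omega)$ nonscalar operations uses fewer than $k$ products of size $e$. For $k=1$, no such scheme can replace the size $e=2n+2$ by $(2-\delta)n$ with fixed $\delta>0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:limit}, it suffices to prove (a) and~(b) for $D=\Tx$. Part~(a) combines Proposition~\ref{prop:triangles} with Lemma~\ref{lem:pack}.

For~(b), we approximate the middle block in~\eqref{eq:blocks} by a difference quotient, a device that goes back to~\cite{BCRL}:
\[
\frac1\eps\Bigl((L'_{t+1}+\eps U'_t)(L_t+\eps U_t)-L'_{t+1}L_t\Bigr)=C_{t+1,t}+\eps\,U'_tU_t.
\]
For each $t\in\{0,1\}$, the three blocks in~\eqref{eq:blocks} then require one full product and the three triangular products $L'_tL_t$, $L'_{t+1}L_t$ and $U'_{t+1}U_t$. Therefore
\[
\OMul nn\Tx\dg2\cdot\MMul{n+1}{n+1}{n+1}\oplus6\cdot T_{n+1}.
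\]
Lemma~\ref{lem:pack} packs the six triangular products into three products of size $n+2$.

For $k=1,2,3$, the number of entries returned by $k-1$ products of size $e$ is $0$, $\frac94n^2+\bigO(n)$ and $\frac{32}9n^2+\bigO(n)$, respectively. One product of size $(2-\delta)n$ returns $(2-\delta)^2n^2$ entries. In each case Theorem~\ref{th:four} requires $\Omega(n^\omega)$ nonscalar operations.
\end{proof}

The powers of $\eps$ in these schemes grow with $n$, so the usual interpolation in $\eps$ does not turn them into exact algorithms with the same counts. They do limit lower-bound methods. A method that also applies to approximate schemes, as ours does, cannot prove $\kappa>5$.

\section{Four products in characteristic $n+1$}\label{sec:charp}

In characteristic $p$, the algorithm of \cite[\S5]{BCL} exploits the fact that $X^p$ is central. We use a related classical fact: $\bK[X]\langle\Dx\rangle$ acts on $\bK[X]/(X^p)$. When $p=n+1$, this gives square matrices of just the right size. The lower bound survives with a smaller constant.

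\begin{theorem}\label{th:charp}
Let $\bK$ have characteristic $p=n+1$, and let $\omega$ be the exponent in that characteristic.
\begin{enumerate}
\item[\emph{(a)}] $\OMul nn\Dx$ can be computed exactly with four $n\times n$ matrix products and $\bigO(n\,\sM(n)\log n)$ other ops.
\item[\emph{(b)}] Every program or approximate scheme for $\OMul nn\Dx$ with at most $q<4n^2$ black-box outputs has at least $\frac12\bigl((2n-\sqrt q)/8\bigr)^\omega$ nonscalar operations. For three calls to $\MMul nnn$, this is at least $\frac12(n/30)^\omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $a,b\in\{0,1\}$, let $\Phi_{a,b}(P)$ be the $p\times p$ matrix of $P(X+a,\Dx+b)$ acting on $\bK[X]/(X^p)$. Each $\Phi_{a,b}$ is an algebra morphism. So four products of size $p$ give the matrices $\Phi_{a,b}(C)=\Phi_{a,b}(B)\Phi_{a,b}(A)$. Each reduces to one product of size $n$ and $\bigO(n^2)$ ops.

Write $P(X+a,\Dx+b)=\sum c_{i,j}X^i\Dx^j$. For $0\leq k\leq n$ and $0\leq k+\ell\leq n$, entry $(k+\ell,k)$ of $\Phi_{a,b}(P)$ is
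\[
k!\sum_{j=\max(0,-\ell)}^{k}\frac{c_{j+\ell,j}}{(k-j)!}.
\]
All these factorials are invertible. As in \cite[\S4.2]{BCL}, each diagonal is thus, up to scaling, a truncated product by the exponential series, and this product can be inverted. So one passes in either direction between $\Phi_{a,b}(P)$ and $(c_{i,j})_{i,j\leq n}$ in $\bigO(n\,\sM(n))$ ops.

View the canonical form of $P$ as a commutative polynomial in $X$ and $\Dx$. Up to $\bigO(n)$ Taylor shifts, $(c_{i,j})_{i,j\leq n}$ is its remainder modulo $(X-a)^p=X^p-a$ and $(\Dx-b)^p=\Dx^p-b$. Both degrees of $C$ are less than $2p$, so $C$ is recovered from its four remainders in $\bigO(n^2)$ ops. Lemma~\ref{lem:tools}(a) gives the total cost.

(b) Put $m=\lceil(2n-\sqrt q)/8\rceil$ and $d=2m-2$. Then $1\leq m\leq n$ and $2n-4d>\sqrt q$. In particular $2n-2d\geq p$. For $2n-2d\leq i\leq2n$, we have $0\leq i-p<p$, so the polynomial
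\[
(1+z)^i=(1+z^p)(1+z)^{i-p}
\]
has exactly $2(i-n)\geq2n-4d$ nonzero coefficients. If the set $E$ of Proposition~\ref{prop:E} met $Q_{d,d}$, then (E1) would give $q\geq(2n-4d)^2>q$. Hence (E2) and Lemma~\ref{lem:blocks} give $\rho_q(\OMul nn\Dx)\geq m^\omega$. We conclude by Lemma~\ref{lem:programs} and the inequality $(2-\sqrt3)/8>1/30$.
\end{proof}

\section{Conclusions, open questions}

Assume that the characteristic is zero and that $\omega>2$. A reduction of operator multiplication to matrix products with softly quadratic overhead must then request $(4-o(1))n^2$ entries. This threshold is attained by the rectangular product of \textsf{MulWeyl} for $\Dx$, by two triangular products for $\Tx$, and approximately by one square product for both.

For blocks of size $n\times n$, the best constant lies between 4 and~7 for $\Tx$, and between 4 and~8 for $\Dx$. For approximate schemes it is 4 or~5. We have not closed these gaps. Since the threshold is attained, a lower bound of~5 would have to use more about square matrix products than the number of entries they return. We have also not implemented the exact algorithms, so their practical value remains to be measured.

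\end{document}
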